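# Linear Decision Rules for Disjoint Bilinear Optimization: A Short Proof by Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhen et al. (2022) proved that linear decision rules and a reformulation-linearization relaxation give the same bound for a disjoint bilinear problem over a nonempty compact convex set and a nonempty polytope. We give a short, self-contained proof, including attainment of both optima. A feasible decision rule expresses the objective, minus a constant, as an element of one explicit cone. A feasible point of the relaxation is a normalized linear functional that is nonnegative on that cone. A separating hyperplane then shows that the bounds agree. The same cone shows that the optimal values agree for unbounded sets as well, provided both sets are nonempty. In that case the common value may be $-\infty$, and the relaxation may have no minimizer.

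*Key words:* bilinear optimization, linear decision rules, reformulation-linearization technique, nonnegativity certificates.

## 1. Introduction

A disjoint bilinear problem minimizes a bilinear function of two vectors that are constrained independently. We consider

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ x^\top Qy,\qquad \mathcal X=\{x\in\mathbb R^{n_x}\mid f(x)\le 0\},\quad \mathcal Y=\{y\in\mathbb R^{n_y}_+\mid Ay\ge b\}, \tag{BO}$$

where $f:\mathbb R^{n_x}\to\mathbb R^{m_x}$ has convex components, $Q\in\mathbb R^{n_x\times n_y}$, $A\in\mathbb R^{m_y\times n_y}$ and $b\in\mathbb R^{m_y}$. Both $\mathcal X$ and $\mathcal Y$ are assumed nonempty throughout.

Zhen et al. (2022) compare two lower bounds for (BO). The first dualizes over $y$ and restricts the dual variable to a *linear decision rule*, that is, an affine map $z:\mathbb R^{n_x}\to\mathbb R^{m_y}$:

$$\max_{\tau,\ z\text{ affine}}\ \left\{\tau\ \middle|\ \tau\le b^\top z(\xi),\ \ A^\top z(\xi)\le Q^\top\xi,\ \ z(\xi)\ge0\quad\forall\xi\in\mathcal X\right\}. \tag{RO$_{\rm L}$}$$

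The second multiplies the constraints of $\mathcal X$ by those of $\mathcal Y$ and replaces $xy^\top$ by a matrix $\gamma$. With the perspective $f^{\rm per}$ of Definition 1 below, it reads

$$\begin{aligned}
\min_{x,y,\gamma}\quad&\langle Q,\gamma\rangle\\
\text{s.t.}\quad&f(x)\le0,\quad y\ge0,\quad Ay\ge b\\
&f^{\rm per}(\gamma_j,y_j)\le0&&j\in[n_y]\\
&f^{\rm per}\big((\gamma A^\top)_k-b_kx,\ (Ay-b)_k\big)\le0&&k\in[m_y].
\end{aligned}\tag{CR}$$

Their main result, Theorem 1, states that the maximum of (RO$_{\rm L}$) equals the minimum of (CR) when $\mathcal X$ and $\mathcal Y$ are compact.

We know of two routes to this result. Zhen et al. (2022) invoke the "primal worst equals dual best" theorem of Beck and Ben-Tal (2009), which yields a nonconvex problem with one scenario per constraint. They eliminate two groups of variables and convexify the result by a substitution; see also Gorissen et al. (2014) and Zhen et al. (2021). On this route the equality of values comes from the cited theorem, and its Slater hypothesis and the possibly zero denominators need separate attention.

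More recently, Leclère (2026, Proposition 6) proved the duality in scenario form for a compact convex set and a possibly unbounded polyhedron, including the existence of an optimal rule when the value is finite. That proof first treats polytopes by linear programming duality and a change of variables, a case that goes back to Ardestani-Jaafari and Delage (2021). It then approximates the convex set from inside by polytopes, removes certain rows and directions, and intersects a decreasing family of compact sets of rules.

Our route uses an idea from polynomial optimization. There, reformulation-linearization relaxations, such as that of Sherali and Alameddine (1992), are dual to nonnegativity certificates built from products of constraints (Handelman 1988, Lasserre 2002). Using boundedness to exclude a duality gap is also familiar in that area (Josz and Henrion 2016). Our cone of certificates is a minimal tensor product of two cones. For compact $\mathcal X$, Leclère (2026, Proposition 8) describes the relaxation through the corresponding maximal tensor product, which is in substance our Proposition 2. Closedness of minimal tensor products is due to Tam (1977) for proper cones and to van Dobben de Bruyn (2020, Theorem 4.8) for all closed convex cones in finite dimensions. We rely on none of these results, and we prove directly the special cases that we need.

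This paper makes two contributions.

1. We prove the theorem of Zhen et al. (2022), with both optima attained, by reading (RO$_{\rm L}$) and (CR) off a single cone. The coordinates of a normalized separating functional are already the variables $(x,y,\gamma)$ of (CR). The proof therefore needs no minimax or optimization duality theorem, no scenario variables, no convexifying substitution, and no approximation by polytopes.

2. We show that the optimal values agree whenever $\mathcal X$ and $\mathcal Y$ are nonempty, if the values are read as a supremum and an infimum. For this equality, neither compactness nor the interior-point conditions of Zhen et al. (2022, Remark 3) are required.

In §2 we introduce the cone and relate it to both problems. The theorem is proved in §3.1 and extended to unbounded sets in §3.2.

**Notations and definitions.** We write $[n]=\{1,\dots,n\}$ and $\langle Q,\gamma\rangle=\sum_{i,j}Q_{ij}\gamma_{ij}$. A single subscript on a matrix selects a column. All cones contain the origin. For a cone $\mathcal C$, the set of linear functionals that are nonnegative on $\mathcal C$ is denoted by $\mathcal C^*$.

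**Definition 1 (Perspective Function).** Let $g:\mathbb R^n\to\mathbb R$ be convex, with conjugate $g^*$. Its perspective $g^{\rm per}(u,s)$ equals $s\,g(u/s)$ if $s>0$, $\sup\{a^\top u\mid g^*(a)<\infty\}$ if $s=0$, and $+\infty$ if $s<0$. The perspective of $f$ is taken componentwise.

We use two textbook facts from convex analysis.

- **(F1)** The function $g^{\rm per}$ is the support function of $\{(a,\alpha)\mid\alpha\le-g^*(a)\}$. Hence $\{(u,s)\mid g^{\rm per}(u,s)\le0\}$ is a closed convex cone (Rockafellar 1970, Theorem 13.3 and Corollary 13.5.1).
- **(F2)** If $\mathcal C$ is a convex cone in a finite-dimensional space and $h\notin\mathcal C$, then $L(h)\le0$ for some nonzero $L\in\mathcal C^*$. If $\mathcal C$ is closed, one can choose $L$ with $L(h)<0$ (Rockafellar 1970, Theorems 11.3 and 11.7 and Corollary 11.7.1).

## 2. Bilinear problems and nonnegativity certificates

This section defines the cone, relates it to (RO$_{\rm L}$) in §2.1 and to (CR) in §2.2, and shows in §2.3 that it is closed. Compactness is not assumed here.

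Let $\mathcal V$ be the space of functions of $(\xi,\eta)\in\mathbb R^{n_x}\times\mathbb R^{n_y}$ with basis $1,\ \xi_r,\ \eta_j,\ \xi_r\eta_j$ for $r\in[n_x]$ and $j\in[n_y]$. It contains the objective $F=\xi^\top Q\eta$. Put $N=n_y+m_y$, and list the constant function and the constraints of $\mathcal Y$ as

$$\ell_0=1,\qquad\ell_j=\eta_j\quad(j\in[n_y]),\qquad\ell_{n_y+k}=(A\eta-b)_k\quad(k\in[m_y]).$$

Let $\mathcal P$ be the closed convex cone of affine functions of $\xi$ that are nonnegative on $\mathcal X$. The *cone of certificates* is the convex cone

$$\mathcal C=\left\{\sum_{i=0}^Np_i(\xi)\,\ell_i(\eta)\ \middle|\ p_0,\dots,p_N\in\mathcal P\right\}\subseteq\mathcal V.$$

Fix $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$, and let $E$ be evaluation at $(\bar x,\bar y)$. Every member of $\mathcal C$ is nonnegative on $\mathcal X\times\mathcal Y$, so $E\in\mathcal C^*$. Also $E(1)=1$.

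### 2.1. Linear decision rules

The slacks in the constraints of (RO$_{\rm L}$) are the multipliers $p_i$ of a certificate.

**PROPOSITION 1.** *A number $\tau$ is feasible in* (RO$_{\rm L}$), *together with some affine $z$, if and only if $F-\tau\in\mathcal C$.*

*Proof.* Group the multipliers as $p_0$, $p=(p_1,\dots,p_{n_y})$ and $z=(p_{n_y+1},\dots,p_N)$. Comparing coefficients in $\eta$ shows that the identity

$$\xi^\top Q\eta-\tau=p_0(\xi)+p(\xi)^\top\eta+z(\xi)^\top(A\eta-b)$$

holds exactly when $p_0(\xi)=b^\top z(\xi)-\tau$ and $p(\xi)=Q^\top\xi-A^\top z(\xi)$. The constraints of (RO$_{\rm L}$) say that these $p_0$, $p$ and $z$ are nonnegative on $\mathcal X$. □

### 2.2. The convex relaxation

A linear functional $L$ on $\mathcal V$ is specified by its values on the basis, which can be chosen freely. Applying $L$ entrywise, we write

$$t=L(1),\qquad x=L(\xi),\qquad y=L(\eta),\qquad\gamma=L(\xi\eta^\top).$$

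Then $L(F)=\langle Q,\gamma\rangle$, and the functionals with $L(1)=1$ correspond bijectively to the triples $(x,y,\gamma)$.

**PROPOSITION 2.** *If $L(1)=1$, then $(x,y,\gamma)$ is feasible in* (CR) *if and only if $L\in\mathcal C^*$.*

*Proof.* By (F1), $\mathcal K=\{(u,s)\mid s\ge0,\ f^{\rm per}(u,s)\le0\}$ is a closed convex cone. Its slice at $s=1$ is $\mathcal X\times\{1\}$. The pairs $(L(\xi\ell_i),L(\ell_i))$ for $i=0,\dots,N$ are

$$(x,1),\qquad(\gamma_j,y_j),\qquad\big((\gamma A^\top)_k-b_kx,\ (Ay-b)_k\big),$$

and the constraints of (CR) say that they all lie in $\mathcal K$. Since $L\big((a^\top\xi+\alpha)\ell_i\big)=a^\top L(\xi\ell_i)+\alpha L(\ell_i)$, it suffices to show that

$$(u,s)\in\mathcal K\iff a^\top u+\alpha s\ge0\ \text{ whenever }\ a^\top\xi+\alpha\in\mathcal P.$$

If $(u,s)\in\mathcal K$ and $\varepsilon>0$, then $(u,s)+\varepsilon(\bar x,1)\in\mathcal K$ is a positive multiple of a point of $\mathcal X\times\{1\}$. It therefore satisfies the inequalities on the right, and we let $\varepsilon\to0$. If $(u,s)\notin\mathcal K$, then (F2) gives $(a,\alpha)\in\mathcal K^*$ with $a^\top u+\alpha s<0$. Here $a^\top\xi+\alpha\in\mathcal P$, because $\mathcal X\times\{1\}\subseteq\mathcal K$. □

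### 2.3. Closedness of the cone

For compact sets, the next proposition is needed only to show that an optimal decision rule exists. The equality of the two values does not depend on it. The last paragraph of its proof is the standard argument for closedness of a linear image (cf. Rockafellar 1970, Theorem 9.1).

**PROPOSITION 3.** *The cone $\mathcal C$ is closed.*

*Proof.* Call an index $i$ *free* if $-p\ell_i\in\mathcal C$ for all $p\in\mathcal P$. Let $\mathcal D_i$ be the subspace $\mathcal P-\mathcal P$ if $i$ is free, and let $\mathcal D_i=\mathcal P$ otherwise. The linear map $T(q)=\sum_iq_i\ell_i$ sends the closed convex cone $\mathcal D=\mathcal D_0\times\dots\times\mathcal D_N$ onto $\mathcal C$.

We claim that the convex cone $\mathcal M=\mathcal D\cap\ker T$ is a subspace. Let $q\in\mathcal M$, and suppose that $q_i(\hat x)>0$ for some $\hat x\in\mathcal X$. Setting $\xi=\hat x$ in $T(q)=0$ and then multiplying by any $p\in\mathcal P$ gives

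$$-p\,\ell_i=\sum_{r\ne i}\frac{q_r(\hat x)}{q_i(\hat x)}\,p\,\ell_r.$$

The right side lies in $\mathcal C$, since $q_r(\hat x)\ge0$ unless $r$ is free. So $i$ is free. Consequently $-q_i\in\mathcal P$ for every index $i$ that is not free. Hence $-q\in\mathcal M$, which proves the claim.

Subtracting orthogonal projections onto $\mathcal M$ now gives $\mathcal C=T(\mathcal D')$ with $\mathcal D'=\mathcal D\cap\mathcal M^\perp$. This closed cone meets $\ker T$ only at the origin. By compactness of the unit sphere, there is $c>0$ with $\|T(q)\|\ge c\|q\|$ on $\mathcal D'$. A convergent sequence in $\mathcal C$ thus has bounded preimages in $\mathcal D'$, and $T$ maps any of their accumulation points to its limit. □

## 3. Equivalence of linear decision rules and the convex relaxation

We prove the theorem of Zhen et al. (2022) in §3.1 and drop compactness in §3.2.

### 3.1. Compact feasible sets

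**THEOREM 1 (Zhen et al. 2022).** *If $\mathcal X$ and $\mathcal Y$ are nonempty and compact, then* (RO$_{\rm L}$) *has a maximum,* (CR) *has a minimum, and the two are equal.*

*Proof.* Choose $R$ such that $R\pm\xi_r\in\mathcal P$ for all $r$. Applying any $L\in\mathcal C^*$ to the certificates $\ell_i$, $R\pm\xi_r$ and $(R\pm\xi_r)\eta_j$ gives

$$t\ge0,\qquad y\ge0,\qquad Ay\ge tb,\qquad|x_r|\le Rt,\qquad|\gamma_{rj}|\le Ry_j.\tag{1}$$

By Proposition 2, (CR) minimizes $L(F)$ over the closed set $\{L\in\mathcal C^*\mid L(1)=1\}$. This set contains $E$, and it is bounded by (1) because $\mathcal Y$ is bounded. So (CR) has a minimum $v$.

If $F-\tau\in\mathcal C$, then applying a minimizer $L$ gives $v-\tau\ge0$.

If $F-\tau\notin\mathcal C$, then (F2) gives a nonzero $L\in\mathcal C^*$ with $L(F-\tau)\le0$. Suppose that $t=0$. By (1), $\bar y+sy\in\mathcal Y$ for all $s\ge0$, so $y=0$. Then (1) forces $x=0$ and $\gamma=0$, contradicting $L\ne0$. Hence $t>0$, and scaling to $t=1$ gives $v\le L(F)\le\tau$.

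Thus $F-\tau\in\mathcal C$ for every $\tau<v$ and for no $\tau>v$. By Proposition 1, the optimal value of (RO$_{\rm L}$) is $v$. It is attained, since $F-v\in\mathcal C$ by Proposition 3. □

**REMARK 1.** No interior point of $\mathcal X$ or $\mathcal Y$ is used. The proof covers lower-dimensional sets, implicit equalities in $Ay\ge b$, and points of (CR) at which $y_j$ or $(Ay-b)_k$ is zero.

### 3.2. Extension to unbounded feasible sets

Since $\mathcal C$ is closed, strict separation can take the place of the bounds (1).

**THEOREM 2.** *Let $\mathcal X$ and $\mathcal Y$ in* (BO) *be nonempty and possibly unbounded, and let $v\in[-\infty,\infty)$ be the infimum of* (CR). *A real number $\tau$ is feasible in* (RO$_{\rm L}$) *if and only if $\tau\le v$. In particular,* (RO$_{\rm L}$) *has maximum $v$ if $v$ is finite, and it is infeasible if $v=-\infty$.*

*Proof.* By Proposition 1, we must show that $F-\tau\in\mathcal C$ exactly when $\tau\le v$. If $F-\tau\in\mathcal C$, then $\tau\le v$ by Proposition 2. Otherwise, Proposition 3 and (F2) give $L\in\mathcal C^*$ with $L(F-\tau)<0$. We have $L(1)\ge0$ because $1\in\mathcal C$. Replacing $L$ by $L+\varepsilon E$ for small $\varepsilon>0$ keeps the strict inequality and makes $L(1)>0$. After scaling to $L(1)=1$, Proposition 2 gives $v\le L(F)<\tau$. □

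Without compactness, a finite infimum of (CR) need not be attained.

**EXAMPLE 1.** Let $\mathcal X=\{x\in\mathbb R^2\mid e^{-x_1}-x_2\le0\}$, $Q=(0,1)^\top$ and $A=b=(1,-1)^\top$, so that $\mathcal Y=\{1\}$. Every feasible point of (CR) has $y=1$ and $\gamma\in\mathcal X$, and hence a positive objective value. The points $(x,1,x)$ with $x\in\mathcal X$ are feasible, so the infimum is $0$ and is not attained. In (RO$_{\rm L}$), the rule $z=0$ attains $\tau=0$. □

## 4. Conclusion and future research

Problem (RO$_{\rm L}$) asks for the largest $\tau$ with $F-\tau\in\mathcal C$, and (CR) minimizes $L(F)$ over the normalized functionals in $\mathcal C^*$. For nonempty compact sets, separation shows that the two values agree. Closedness of $\mathcal C$ supplies an optimal decision rule and extends the equality of values to nonempty unbounded sets.

The identity in Proposition 1 also applies to richer classes of decision rules, with $\mathcal P$ enlarged accordingly. It would be useful to determine for which classes the resulting dual cone has a description as explicit as (CR).

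## References

Ardestani-Jaafari A, Delage E (2021) Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS Journal on Computing* 33(3):1138–1161.

Beck A, Ben-Tal A (2009) Duality in robust optimization: Primal worst equals dual best. *Operations Research Letters* 37(1):1–6.

Gorissen B, Ben-Tal A, Blanc H, den Hertog D (2014) Deriving robust and globalized robust solutions of uncertain linear programs with general convex uncertainty sets. *Operations Research* 62(3):672–679.

Handelman D (1988) Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics* 132(1):35–62.

Josz C, Henrion D (2016) Strong duality in Lasserre's hierarchy for polynomial optimization. *Optimization Letters* 10(1):3–10.

Lasserre JB (2002) Semidefinite programming vs. LP relaxations for polynomial programming. *Mathematics of Operations Research* 27(2):347–360.

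Leclère V (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Sherali H, Alameddine A (1992) A new reformulation-linearization technique for bilinear programming problems. *Journal of Global Optimization* 2(4):379–410.

Tam BS (1977) Some results of polyhedral cones and simplicial cones. *Linear and Multilinear Algebra* 4(4):281–284.

van Dobben de Bruyn J (2020) Tensor products of convex cones, part II: Closed cones in finite-dimensional spaces. arXiv:2009.11843, version of September 2020.

Zhen J, Kuhn D, Wiesemann W (2021) Mathematical foundations of robust and distributionally robust optimization. arXiv:2105.00760.

Zhen J, Marandi A, de Moor D, den Hertog D, Vandenberghe L (2022) Disjoint bilinear optimization: A two-stage robust optimization perspective. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.1163. Statement numbers refer to the submitted manuscript.
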